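\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\newtheorem{assum}[thm]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\vw}{\boldsymbol{w}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Convergence of Decentralized Methods Over the Stiefel Manifold\\ via a {\L}ojasiewicz Theorem for Moving Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized subgradient-type methods are usually run with stepsizes of order $1/\sqrt{k}$. For non-convex problems, the available proofs that the iterates converge need faster decay. The obstacle is that the network descends on a penalized objective that keeps changing, and the change is too large to be treated as an error. We prove a general theorem that removes this obstacle: a bounded descent sequence or gradient trajectory of a \emph{time-dependent} objective has finite length whenever the objective is semialgebraic, or more generally tame, jointly in space and time. The objective need not converge, and no rate is imposed on its variation. For tame problems over the Stiefel manifold and stepsizes of order $k^{-\gamma}$ with any $\gamma\in(0,1]$, we deduce that all agents converge to one stationary point. This holds for the decentralized Riemannian subgradient method (DRSM) on smooth problems, and for its implicit and smoothed variants on non-smooth weakly convex problems. Solutions need not be isolated or sharp. Two counterexamples show where convergence ends. With stepsizes $1/\sqrt{k}$, the explicit DRSM can rotate forever along a circle of sharp minimizers of a convex semialgebraic function. With monotone, slowly varying stepsizes that are not tame, it can fail to converge even on a smooth problem.
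\end{abstract}

\section{Introduction}
When a network of agents learns a subspace or an orthogonal dictionary, each agent keeps its own estimate and exchanges it with its neighbors. One wants these estimates to agree, to become stationary, and to settle at a point. This paper concerns the last requirement, for the problem
\begin{equation}\label{eq:problem}
\min_{x\in\calM}\; f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad \calM={\rm St}(d,r):=\{x\in\R^{d\times r}:x^\top x=I_r\}.
\end{equation}
The function $f_i:\R^{d\times r}\to\R$ is known only to agent $i$. It is $\rho$-weakly convex, meaning that $f_i+\frac\rho2\|\cdot\|^2$ is convex. Communication is described by a matrix $W$.

\begin{assum}\label{as:W}
The $n\ge2$ agents form a connected graph. The matrix $W\in\R^{n\times n}$ is symmetric, nonnegative and stochastic, and $W_{ij}>0$ exactly when $i=j$ or $i$ and $j$ are neighbors.
\end{assum}

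\citet{wang} introduced the decentralized Riemannian subgradient method (DRSM) for \eqref{eq:problem}. With stepsizes $\beta_k$ of order $1/\sqrt k$, they bound the best stationarity measure among the first $k$ iterates. They obtain convergence of the iterates themselves near an isolated sharp minimizer, with geometrically decaying stepsizes. Isolation often fails. Their robust subspace recovery objective, for example, is invariant under $x\mapsto xQ$ for orthogonal $Q$. This leaves a basic question:
\begin{center}\emph{Do the iterates converge with stepsizes of order $1/\sqrt k$?}\end{center}

Our starting point is their observation that the $k$-th iteration is a subgradient step on a penalized objective, which we write as
\begin{equation}\label{eq:penalty}
\alpha\varphi(\vx)+\beta_k\sum_{i=1}^nf_i(x_i),\qquad \varphi(\vx):=\frac14\sum_{i,j}W_{ij}\|x_i-x_j\|^2 .
\end{equation}
Informally, the agents disagree by $\calO(\beta_k)$, and this moves their average by an extra $\calO(\beta_k^2)$ per step. When $\sum_k\beta_k^2=\infty$, the extra drift can carry the network a macroscopic distance along the set of stationary points. It is present even when $f$ is constant, so no {\L}ojasiewicz inequality for $f$ can control it. We therefore develop a convergence theory for the moving objective \eqref{eq:penalty} itself.

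\subsection{Related work}
Bounded gradient trajectories of a fixed analytic or definable function have finite length \citep{loj,kurdyka}. The same is true for many descent algorithms \citep{absil,abs}. These results tolerate time-dependent perturbations that decay fast enough \citep{huang,chill}. Slowly vanishing terms have been studied in depth under convexity \citep{czarnecki}. \citet{sweeping} proved finite length for a point swept by a moving definable set. We do not know of a finite-length theorem for general moving non-convex objectives.

In decentralized optimization, \citet{zeng} proved convergence of the iterates for a constant stepsize, where the limit need not be consensual. For diminishing stepsizes they describe cluster points, as do \citet{swenson} in continuous time. \citet{qiu} obtained convergence of the iterates for smooth Euclidean problems, with polynomial stepsizes decaying faster than $1/\sqrt k$. For smooth problems over the Stiefel manifold, \citet{chen} established stationarity bounds. For the centralized subgradient method on semialgebraic functions, bounded sequences converge when the stepsizes have order $1/k$ \citep{lai,chzhen}. Non-convergent examples outside the semialgebraic class appear in \citet{rios}. Table~\ref{tab} compares the results on iterates.

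\begin{table}[t]
\centering\small
\caption{Convergence of the whole sequence for non-convex problems. Here $\beta_k\asymp k^{-\gamma}$. All rows except the third use a {\L}ojasiewicz or tameness assumption.}\label{tab}
\vspace{1mm}
\begin{tabular}{|l|l|l|}
\hline
Reference & Setting & Stepsizes\\ \hline
\citet{qiu} & network, Euclidean, smooth & $\gamma\in(1/2,1]$\\
\citet{lai} & one agent, Euclidean, non-smooth & $\gamma=1$\\
\citet{wang} & network, $\calM$, near an isolated sharp minimizer & geometric\\ \hline
Theorem~\ref{thm:drsm} & network, $\calM$, smooth, DRSM & $\gamma\in(0,1]$\\
Theorem~\ref{thm:drsm} & network, $\calM$, non-smooth, implicit or smoothed & $\gamma\in(0,1]$\\
Theorem~\ref{thm:rotate} & network, $\calM$, non-smooth, DRSM & fails for $\gamma\le1/2$\\ \hline
\end{tabular}
\end{table}

\subsection{Our contributions}
Our main result is Theorem~\ref{thm:main}. Let $E_t(x)$ be lower semicontinuous in $x$ and tame in $(x,t)$, with $x$ in a compact set. Suppose that, for some $a,b>0$,
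\[
E_k(x_{k+1})+a\|x_{k+1}-x_k\|^2\le\min_y\big\{E_k(y)+b\|y-x_k\|^2\big\}<\infty .
\]
Then $\sum_k\|x_{k+1}-x_k\|<\infty$. Gradient, proximal gradient and prox-linear steps all satisfy this inequality under their usual stepsize conditions. Theorem~\ref{thm:flow} gives the same conclusion for the flow $\dot x=-\nabla E_t(x)$. The results apply to vanishing regularization, growing penalties and variable smoothing with arbitrary polynomial schedules (Corollary~\ref{cor:prox}).

We then answer the question above. The answer is yes for smooth tame problems, and in fact for every exponent $\gamma\in(0,1]$ (Theorem~\ref{thm:drsm}). For non-smooth problems it is no (Theorem~\ref{thm:rotate}), but it becomes yes if the subgradient is evaluated implicitly or smoothed at scale $\beta_k$. The general stepsize assumption of \citet{wang} does not suffice, even in the smooth case (Theorem~\ref{thm:ratchet}).

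The proof builds on several known ideas. Desingularizing a function by the length of a curve of least slope is the talweg method \citep{kurdyka,dacunto,talweg}. Controlling a moving object through a definable curve of worst points is the approach of \citet{sweeping}. Rescaled values serve as Lyapunov functions in the proof of the gradient conjecture \citep{kmp}. Passing to a nearby point of small slope follows \citet{taylor}. The new step is to cap the derivative of the desingularizing function at $t^{1+\varepsilon}$. The cap is low enough to let us pass from one objective to the next at a summable cost, and high enough that the motion it misses is summable.

\section{Preliminaries}
\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the $\ell_1$-norm. For $\vx=(x_1,\dots,x_n)\in\calM^n$, the average is $\hat x=\frac1n\sum_ix_i$ and the consensus error is $e(\vx)=(\sum_i\|x_i-\hat x\|^2)^{1/2}$. The smallest positive eigenvalue and the largest eigenvalue of $I-W$ are $\lambda_-$ and $\lambda_+$. The function $\varphi$ is a convex quadratic with $\nabla_i\varphi(\vx)=\sum_jW_{ij}(x_i-x_j)$. Its gradient is $\lambda_+$-Lipschitz, and $\|\nabla\varphi(\vx)\|\le\lambda_+e(\vx)$.

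\subsection{Subdifferential and retraction}
The subdifferential of a $\rho$-weakly convex function $g$ is $\partial g(x)=\partial(g+\frac\rho2\|\cdot\|^2)(x)-\rho x$. By convex analysis, it has compact convex values, is locally bounded, has a closed graph and obeys the sum rule. The projection onto the tangent space ${\rm T}_x\calM$ is $\calP_x(y)=y-\frac12x(x^\top y+y^\top x)$. A point $x\in\calM$ is \emph{stationary} for \eqref{eq:problem} if $0\in\calP_x(\partial f(x))$.

The polar retraction is $\calR_x(\xi)=(x+\xi)(I+\xi^\top\xi)^{-1/2}$. For $x,y\in\calM$ and $\xi\in{\rm T}_x\calM$,
\begin{equation}\label{eq:geom}
\|\calR_x(\xi)-x\|\le\|\xi\|,\quad \|\calR_x(\xi)-x-\xi\|\le\tfrac12\|\xi\|^2,\quad \|y-x-\calP_x(y-x)\|\le\tfrac12\|y-x\|^2 .
\end{equation}
These estimates are standard; see \citet{li}. The first holds because $\calR_x(\xi)$ is the projection of $x+\xi$ onto the unit ball of the spectral norm. The others follow from $x+\xi=\calR_x(\xi)(I+\xi^\top\xi)^{1/2}$ and $y-x-\calP_x(y-x)=-\frac12x(y-x)^\top(y-x)$.

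\subsection{Tame functions}
We call a set or function \emph{tame} if it is definable in the polynomially bounded o-minimal structure $\R_{\rm an}^{\R}$ \citep{miller}. This class contains the semialgebraic functions, the restrictions of real analytic functions to compact semialgebraic sets, and the powers $t\mapsto t^\gamma$ on $(0,\infty)$ for all real $\gamma$. An extended-valued function is tame if its finite part and the sets where it equals $\pm\infty$ are tame. We use only the following properties, so Section~\ref{sec:moving} is valid in every polynomially bounded o-minimal structure.

\begin{fact}[\citealp{dries}]\label{fact}
\leavevmode
\begin{enumerate}[(i)]
\item Anything defined by a first-order formula from tame data is tame. This includes compositions, infima, upper limits and derivatives.
\item A tame family of nonempty sets has a tame selection.
\item A tame subset of $\R$ is a finite union of points and intervals. The domain of a tame real function of one variable splits into finitely many points and open intervals on which the function is $C^1$ and monotone. In a tame family, the number of pieces is bounded, and their endpoints can be chosen to be tame functions of the parameters. Tame functions of several variables are $C^1$ on the cells of a finite cell decomposition.
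\item If $g:[1,\infty)\to\R$ is tame, then $|g(t)|<t^N$ for some integer $N$ and all large $t$.
\end{enumerate}
\end{fact}

If $g$ is tame and bounded, then $tg'(t)$ has a limit in $[-\infty,\infty]$ by (iii). Boundedness forces the limit to be zero. Hence
\begin{equation}\label{eq:slow}
g'(t)=o(1/t),\qquad g(t+1)-g(t)=o(1/t).
\end{equation}
The next lemma is the only place where (iv) is needed.

\begin{lem}\label{lem:diag}
Let $J:[t_0,\infty)\times[1,\infty)\to[-\infty,\infty]$ be tame, and suppose that $\limsup_{t\to\infty}tJ(t,B)\le0$ for each $B$. Let $\varepsilon=1/N$, where $N$ is any sufficiently large integer. Then $J(t,t^\varepsilon)\le t^{-1-\varepsilon}$ for all large $t$.
\end{lem}
\begin{proof}
The function $T(B)=\inf\{T\ge t_0: tJ(t,B)\le1/B\text{ for all }t>T\}$ is finite and tame. Thus $T(B)<B^N$ for all large $N$ and $B$. For large $t$, the choice $B=t^{1/N}$ gives $t>T(B)$, which proves the claim.
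\end{proof}

\section{Decentralized Riemannian Subgradient Method and Two Variants}
With one round of communication per iteration, the update of \citet{wang} is
\begin{equation}\label{eq:drsm}
\xi_{i,k}=\calP_{x_{i,k}}\Big(\alpha\sum_{j=1}^nW_{ij}x_{j,k}-\beta_kg_{i,k}\Big),\qquad x_{i,k+1}=\calR_{x_{i,k}}(\xi_{i,k}).
\end{equation}
DRSM takes $g_{i,k}\in\partial f_i(x_{i,k})$. Several rounds amount to replacing $W$ by one of its powers. Since $\calP_x(x)=0$, we also have $\xi_{i,k}=-\calP_{x_{i,k}}(\alpha\nabla_i\varphi(\vx_k)+\beta_kg_{i,k})$. We use the stepsizes
\begin{equation}\label{eq:steps}
\beta_k=\beta(k),\qquad \beta(t)=c_0(t+k_0)^{-\gamma},\qquad c_0>0,\quad k_0\ge1,\quad 0<\gamma\le1,
\end{equation}
and consider three rules for $g_{i,k}$.

\begin{assum}\label{as:rule}
The restriction of each $f_i$ to $\calM$ is tame, and one of the following holds.
\begin{enumerate}
\item[\rm(S)] \emph{Smooth problem.} Each $f_i$ has a locally Lipschitz gradient, and $g_{i,k}=\nabla f_i(x_{i,k})$.
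\item[\rm(I)] \emph{Implicit subgradient.} We have $g_{i,k}\in\partial f_i(x_{i,k}+\xi_{i,k})$.
\item[\rm(H)] \emph{Smoothed subgradient.} We have $f_i=h_i\circ c_i$, where $h_i$ is convex, Lipschitz and tame, and $c_i$ is a $C^2$ map whose restriction to $\calM$ is tame. For a constant $\kappa\ge1$,
\[
g_{i,k}=\nabla(h_i^{\kappa\beta_k}\circ c_i)(x_{i,k}),\qquad h_i^\mu(u):=\min_w\Big\{h_i(w)+\frac{\|w-u\|^2}{2\mu}\Big\}.
\]
\end{enumerate}
\end{assum}

Rule (S) is DRSM without any change. Rule (I) applies to every weakly convex $f_i$. When $\beta_k\rho<1$, it says that $\xi_{i,k}$ solves the strongly convex local problem
\begin{equation}\label{eq:implicit}
\min_{\xi\in{\rm T}_{x_{i,k}}\calM}\;\beta_kf_i(x_{i,k}+\xi)+\alpha\ip{\nabla_i\varphi(\vx_k)}{\xi}+\tfrac12\|\xi\|^2 .
\end{equation}
This is a tangent-space proximal step in the sense of \citet{manpg}. Rule (H) is variable smoothing \citep{bohm,beck}. For the subspace recovery and dictionary learning objectives of \citet{wang}, it replaces each norm by a Huber function, so an iteration costs the same as one of DRSM.

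\section{Finite Length for Moving Objectives}\label{sec:moving}
Let $K\subset\R^m$ be compact and tame, and let $E:K\times[t_0,\infty)\to\R\cup\{+\infty\}$ be tame, where $t_0\ge1$. Throughout this section, each $E_t=E(\cdot,t)$ is lower semicontinuous and has nonempty domain ${\rm dom}\,E_t=\{E_t<\infty\}$. The \emph{slope} at $y\in{\rm dom}\,E_t$ is
\[
|\nabla E_t|(y)=\limsup_{K\ni y'\to y}\frac{\max\{E_t(y)-E_t(y'),0\}}{\|y-y'\|},
\]
with value zero at isolated points of $K$. Fix $R>0$ and define the tame function
\begin{equation}\label{eq:sigma}
\sigma_t(v)=\inf\big\{|\nabla E_t|(y)+2|p| : y\in K,\ |p|\le R,\ E_t(y)+p|p|=v\big\},
\end{equation}
where $\inf\emptyset=\infty$. The auxiliary variable $p$ allows a single point of small slope to bound $\sigma_t$ on a whole interval of values. This will replace the concavity used in the classical argument.

\begin{lem}[Capped desingularization]\label{lem:psi}
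There are $M>0$ and a tame function $\psi(t,A,v)\in[-M,0]$, defined for $t\ge t_0$, $A>0$ and $v\in\R$, with the following properties.
\begin{enumerate}[(i)]
\item It is non-decreasing and $A$-Lipschitz in $v$.
\item It is non-increasing in $A$.
\item If $v'<v$ and $\sigma_t\le s$ on $(v',v)$, where $0<s<\infty$, then
\[
\psi(t,A,v)-\psi(t,A,v')\ge(v-v')\min\{1/(2s),A\}.
\]
\end{enumerate}
\end{lem}
\begin{proof}
For $z=(y,p)\in Z:=K\times[-R,R]$, put $G_t(z)=E_t(y)+p|p|$ and $S_t(z)=|\nabla E_t|(y)+2|p|$. We begin with two observations.

First, let a curve in $Z$ satisfy $G_t(z(v))=v$ on an open interval. Suppose that it is differentiable at $v$ and that $S_t(z(v))<\infty$. As $v'\uparrow v$, the definition of the slope gives $v-v'\le(S_t(z(v))+o(1))\|z(v)-z(v')\|$. Therefore
\begin{equation}\label{eq:speed}
S_t(z(v))\,\|z'(v)\|_1\ge1 .
\end{equation}
Second, in any tame family of curves in $Z$, the integral $\int\|z'(v)\|_1\,dv$ is bounded independently of the parameters. Indeed, $Z$ is bounded, and each coordinate has a bounded number of monotone $C^1$ pieces.

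It follows that each $\sigma_t$ has finitely many zeros. Otherwise it would vanish on an interval $I$. We could then select $z_\eta(v)$, tame in $(\eta,v)\in(0,1)\times I$, with $G_t(z_\eta(v))=v$ and $S_t(z_\eta(v))\le\eta$. By \eqref{eq:speed}, $\int_I\|z_\eta'\|_1\ge|I|/\eta$. As $\eta\to0$, this contradicts the second observation.

On $D_t=\{v:0<\sigma_t(v)<\infty\}$, select $z_t(v)$, tame in $(t,v)$, such that $G_t(z_t(v))=v$ and $S_t(z_t(v))\le2\sigma_t(v)$. Let $\varrho_t(v)=\|z_t'(v)\|_1$ at interior points of $D_t$ where the derivative exists, and let $\varrho_t(v)=0$ elsewhere. Then $\int_\R\varrho_t\le M$ for a constant $M$ independent of $t$. By \eqref{eq:speed}, $\varrho_t\ge1/(2\sigma_t)$ except at finitely many points. Define
\[
\psi(t,A,v)=-\int_v^\infty\min\{\varrho_t(u),A\}\,du .
\]
This function takes values in $[-M,0]$ and satisfies (i)--(iii).

Integration does not preserve tameness in general, but it does here. By Fact~\ref{fact}(iii), the $u$-axis splits into a bounded number of intervals with endpoints tame in $(t,A)$, such that on each interval the integrand is the derivative of $0$, of $Au$, or of a signed sum of the coordinates of $z_t(u)$. Which case occurs is a tame condition. Thus $\psi$ is a sum of a bounded number of differences of one-sided limits of tame functions, and it is tame.
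\end{proof}

We next compare consecutive objectives. Fix $b>0$ and define the envelope
\[
\widehat E_t(x)=\min_{y\in K}\{E_t(y)+2b\|y-x\|^2\}.
\]
For $\varepsilon>0$, write $\psi_t(v)=\psi(t,t^{1+\varepsilon},v)$.

\begin{lem}[Change of objective]\label{lem:transfer}
Let $\varepsilon=1/N$, where $N$ is any sufficiently large integer. For all large $t$ and all $x\in{\rm dom}\,E_t$,
\[
\psi_{t+1}\big(\widehat E_{t+1}(x)\big)\le\psi_t\big(E_t(x)\big)+t^{-1-\varepsilon}.
\]
\end{lem}
\begin{proof}
Consider the bounded tame function
\[
J(t,B)=\sup_{x\in{\rm dom}\,E_t}\Big\{\psi\big(t+1,B(t+1),\widehat E_{t+1}(x)\big)-\psi\big(t,Bt,E_t(x)\big)\Big\}.
\]
Fix $B\ge1$. Select a tame curve $\zeta(t)\in{\rm dom}\,E_t$ that attains the supremum to within $t^{-2}$, and put $\chi(t)=\psi(t,Bt,E_t(\zeta(t)))$. The point $\zeta(t+1)$ is a candidate in the envelope, so
\[
\widehat E_{t+1}(\zeta(t))\le E_{t+1}(\zeta(t+1))+2b\|\zeta(t+1)-\zeta(t)\|^2 .
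\]
Lemma~\ref{lem:psi}(i) now gives
\[
J(t,B)\le\chi(t+1)-\chi(t)+2bB(t+1)\|\zeta(t+1)-\zeta(t)\|^2+t^{-2}.
\]
Both $\chi$ and $\zeta$ are bounded and tame. By \eqref{eq:slow}, the right-hand side is $o(1/t)$. Lemma~\ref{lem:diag} yields $J(t,t^\varepsilon)\le t^{-1-\varepsilon}$ for large $t$. Finally, $\psi_{t+1}(v)\le\psi(t+1,t^\varepsilon(t+1),v)$ by Lemma~\ref{lem:psi}(ii).
\end{proof}

We can now prove the main theorem. Only the objective is required to be tame. The sequence may be produced in any way.

\begin{thm}[Finite length]\label{thm:main}
Let $a,b,\nu>0$, and let $0\le\eta_k=\calO(k^{-2-\nu})$. Suppose that a sequence $\{x_k\}\subset K$ satisfies, for all large $k$,
\begin{equation}\label{eq:D}
E_k(x_{k+1})+a\|x_{k+1}-x_k\|^2\le E_k(y)+b\|y-x_k\|^2+\eta_k\qquad\text{for all }y\in K.\tag{D}
\end{equation}
Then $\sum_k\|x_{k+1}-x_k\|<\infty$. In particular, $\{x_k\}$ converges.
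\end{thm}
\begin{proof}
Take $R>\sqrt{2(a+b)}\,{\rm diam}\,K$ in \eqref{eq:sigma}. Choose $\varepsilon<\nu$ as in Lemma~\ref{lem:transfer}, and put $A_k=k^{1+\varepsilon}$. Let $y_k$ attain the minimum defining $v_k:=\widehat E_k(x_k)$, and set
\[
\delta_k=a\|x_{k+1}-x_k\|^2+b\|y_k-x_k\|^2 .
\]
Since $E_k(y_k)=v_k-2b\|y_k-x_k\|^2$, condition \eqref{eq:D} with $y=y_k$ reads
\begin{equation}\label{eq:drop}
E_k(x_{k+1})\le v_k-\delta_k+\eta_k .
\end{equation}
In particular, $x_{k+1}\in{\rm dom}\,E_k$.

The minimality of $y_k$ gives $|\nabla E_k|(y_k)\le4b\|y_k-x_k\|\le4\sqrt{b\delta_k}$. Every $v\in(v_k-\delta_k,v_k)$ lies within $2\delta_k$ of $E_k(y_k)$. It can therefore be written as $E_k(y_k)+p|p|$ with $|p|\le\sqrt{2\delta_k}\le R$. Hence $\sigma_k\le c\sqrt{\delta_k}$ on this interval, where $c=4\sqrt b+3$. Lemma~\ref{lem:psi}(iii) implies
\begin{equation}\label{eq:gain}
\psi_k(v_k)-\psi_k(v_k-\delta_k)\ge\min\Big\{\frac{\sqrt{\delta_k}}{2c},A_k\delta_k\Big\}\ge\frac{\sqrt{\delta_k}}{2c}-\frac1{A_k}.
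\end{equation}
For the last step, note that $A_k\delta_k<\sqrt{\delta_k}/(2c)$ forces $\sqrt{\delta_k}/(2c)<1/(4c^2A_k)\le1/A_k$. If $\delta_k=0$, then \eqref{eq:gain} is trivial.

Now apply Lemma~\ref{lem:transfer}, then \eqref{eq:drop} with Lemma~\ref{lem:psi}(i), and then \eqref{eq:gain}. For large $k$,
\begin{align*}
\psi_{k+1}(v_{k+1})&\le\psi_k(E_k(x_{k+1}))+A_k^{-1}\\
&\le\psi_k(v_k-\delta_k)+A_k\eta_k+A_k^{-1}
\le\psi_k(v_k)-\frac{\sqrt{\delta_k}}{2c}+A_k\eta_k+2A_k^{-1}.
\end{align*}
The last two terms are summable, and $\psi_k(v_k)\in[-M,0]$. Thus $\sum_k\sqrt{\delta_k}<\infty$. The claim follows from $\sqrt a\,\|x_{k+1}-x_k\|\le\sqrt{\delta_k}$.
\end{proof}

The same function $\psi$ handles continuous time, without any bound on second derivatives.

\begin{thm}[Time-dependent gradient flows]\label{thm:flow}
Let $U\subset\R^m$ be open, and let $E:U\times(0,\infty)\to\R$ be tame and $C^1$. If a solution of $\dot x(t)=-\nabla E_t(x(t))$ stays in a compact subset of $U$ for $t\ge1$, then $\int_1^\infty\|\dot x(t)\|\,dt<\infty$.
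\end{thm}
\begin{proof}
Let $K\subset U$ be a finite union of closed balls containing the trajectory, and construct $\psi$ with $R=1$. For $x\in K$, write $s=\|\nabla E_t(x)\|$ and define the tame functions
\begin{align*}
D(x,t,B)&=\limsup_{h\downarrow0}\frac{\psi\big(t+h,B(t+h),E_t(x)+h(\partial_tE_t(x)-s^2)\big)-\psi\big(t,Bt,E_t(x)\big)}{h},\\
J(t,B)&=\sup_{x\in K}\Big\{D(x,t,B)+\tfrac14\min\{s,Bts^2\}\Big\}.
\end{align*}
By Lemma~\ref{lem:psi}(i), adding $o(h)$ to the last argument of the first $\psi$ does not change $D$.

We claim that $\limsup_{t\to\infty}tJ(t,B)\le0$ for each $B$. If not, Fact~\ref{fact} provides $c>0$ and a tame curve $\zeta(t)\in K$ along which the expression in braces exceeds $c/t$ for all large $t$. Put $v(t)=E_t(\zeta(t))$ and $\chi(t)=\psi(t,Bt,v(t))$. For large $t$ these functions are $C^1$, and at $x=\zeta(t)$,
\[
E_t(x)+h(\partial_tE_t(x)-s^2)=v(t+h)-h\big(s^2+\ip{\nabla E_t(x)}{\zeta'(t)}\big)+o(h).
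\]
If $s\le2\|\zeta'\|$, the expression in braces is therefore at most $\chi'+2Bt\|\zeta'\|^2+\frac12\|\zeta'\|$. If $s>2\|\zeta'\|$, then $s^2+\ip{\nabla E_t}{\zeta'}\ge s^2/2$. Taking $y=\zeta(t+h)$ in \eqref{eq:sigma} shows that $\sigma_{t+h}\le s+o(1)$ on $(v(t+h)-hs^2/2,\,v(t+h))$ as $h\downarrow0$. Lemma~\ref{lem:psi}(iii) then gives $D\le\chi'-\min\{s/4,Bts^2/2\}$, so the expression in braces is at most $\chi'$. Both bounds are $o(1/t)$ by \eqref{eq:slow}. This contradiction proves the claim.

Choose $\varepsilon$ by Lemma~\ref{lem:diag}, and let $V(t)=\psi_t(E_t(x(t)))$. By Lemma~\ref{lem:psi}(ii), the upper right Dini derivative of $V$ is at most
\[
D(x(t),t,t^\varepsilon)\le t^{-1-\varepsilon}-\tfrac14\min\{\|\dot x\|,t^{1+\varepsilon}\|\dot x\|^2\}\le2t^{-1-\varepsilon}-\tfrac14\|\dot x(t)\|
\]
for large $t$. The function $V$ is also continuous for large $t$. Indeed, by cell decomposition, for large $t$ the map $(t,v)\mapsto\psi_t(v)$ is continuous on each of finitely many continuous graphs and on the bands they delimit. Its Lipschitz bound in $v$ gives continuity across the graphs. We may therefore integrate the Dini inequality. Since $V$ is bounded, the length is finite.
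\end{proof}

Before returning to networks, we record a consequence for centralized methods.

\begin{cor}\label{cor:prox}
Let $G_t(x)$ and $P_t(x)$ be tame in $(x,t)\in\R^m\times[1,\infty)$. Suppose that $P_t$ is proper and lower semicontinuous, and that $G_t$ has an $\ell(t)$-Lipschitz gradient. Let $\tau(t)>0$ be tame, with $\theta:=\sup_t\tau(t)\ell(t)<1$. Then every bounded sequence satisfying
\[
x_{k+1}\in\mathop{\arg\min}_y\Big\{P_k(y)+\ip{\nabla G_k(x_k)}{y-x_k}+\frac{\|y-x_k\|^2}{2\tau(k)}\Big\}
\]
has finite length. If $P\equiv0$, it suffices that $\theta<2$.
\end{cor}
\begin{proof}
Let $K$ be a closed ball containing the sequence, and let $E_t=\tau(t)(G_t+P_t)$. The set of $t$ for which $E_t$ is finite somewhere on $K$ is tame and contains every positive integer, so it contains a half-line. The linearization of $\tau(k)G_k$ at $x_k$ has error at most $\frac\theta2\|y-x_k\|^2$. Hence \eqref{eq:D} holds with $a=(1-\theta)/2$, $b=(1+\theta)/2$ and $\eta_k=0$.

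If $P\equiv0$, put $g=\nabla E_k(x_k)=x_k-x_{k+1}$ and $a=(2-\theta)/4$. Then $E_k(x_{k+1})\le E_k(x_k)-2a\|g\|^2$, while $E_k(y)\ge E_k(x_k)-a\|g\|^2-(\frac1{4a}+1)\|y-x_k\|^2$. These two inequalities give \eqref{eq:D}.
\end{proof}

The corollary covers vanishing regularization $G+t^{-\gamma}Q$ and growing smooth penalties $G+t^\gamma Q$ for every $\gamma>0$. For tame data, it also shows that bounded sequences of the variable smoothing method of \citet{bohm} converge. That method uses stepsizes and smoothing parameters of order $k^{-1/3}$.

\section{Global Convergence of the Iterates}
We apply Theorem~\ref{thm:main} to the penalized objective. Let $F_{i,t}=f_i$ under rules (S) and (I), and let $F_{i,t}=h_i^{\kappa\beta(t)}\circ c_i$ under rule (H). Define
\begin{equation}\label{eq:E}
E_t(\vx)=\alpha\varphi(\vx)+\beta(t)\sum_{i=1}^nF_{i,t}(x_i),\qquad\vx\in K=\calM^n .
\end{equation}
This function is tame in $(\vx,t)$ and continuous in $\vx$. In this section, $C$ denotes constants that depend only on the problem data, $W$ and $\alpha$. We set $1/\kappa=0$ under (S) and (I).

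Recall that $\nabla h_i^\mu$ is $1/\mu$-Lipschitz. Moreover, $\nabla h_i^\mu(u)\in\partial h_i(w)$ for a point $w$ with $\|w-u\|\le\mu\,{\rm Lip}(h_i)$. Thus, on the ball of radius $4\sqrt r$ about the origin, all $F_{i,t}$ have a common Lipschitz constant $L$. Under (S) and (H), $\beta_k\nabla F_{i,k}$ is $C(\beta_0+1/\kappa)$-Lipschitz on that ball.

We first need a consensus estimate of the kind proved in \citet{chen} and \citet{wang}. Write $e_k=e(\vx_k)$.

\begin{lem}[Consensus error]\label{lem:consensus}
Let Assumptions~\ref{as:W} and~\ref{as:rule} hold, let $0<\alpha<1/\lambda_+$, and use the stepsizes \eqref{eq:steps}. If $e_0$ and $\beta_0$ are sufficiently small, then for all $i$ and $k$,
\[
\|\xi_{i,k}\|\le1,\qquad\|g_{i,k}\|\le L,\qquad e_k\le e_0+C\beta_0 .
\]
Moreover, $e_k=\calO(\beta_k)$ and
\begin{equation}\label{eq:mean}
\hat x_{k+1}=\hat x_k-\frac{\beta_k}{n}\sum_{i=1}^n\calP_{x_{i,k}}(g_{i,k})+\calO(\beta_k^2).
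\end{equation}
\end{lem}
\begin{proof}
Suppose that $e_k$ and $\beta_k$ are small. Under (S) and (H), the bound $\|g_{i,k}\|\le L$ is immediate. Under (I), compare $\xi_{i,k}$ with $0$ in \eqref{eq:implicit} and use $f_i(x+\xi)\ge f_i(x)-L\|\xi\|-\frac\rho2\|\xi\|^2$ for $x\in\calM$. When $\beta_k\rho\le1/2$, this gives $\|\xi_{i,k}\|\le4(\alpha\lambda_+e_k+\beta_kL)\le1$, and hence $\|g_{i,k}\|\le L$. In all cases, $\|\vxi_k\|\le C(e_k+\beta_k)\le1$.

By the last estimate in \eqref{eq:geom}, the normal component of $\nabla_i\varphi(\vx_k)$ has norm at most $Ce_k^2$. Together with the second estimate, this yields
\begin{equation}\label{eq:linear}
\big\|x_{i,k+1}-x_{i,k}+\alpha\nabla_i\varphi(\vx_k)+\beta_k\calP_{x_{i,k}}(g_{i,k})\big\|\le C(e_k^2+\beta_k^2).
\end{equation}
On the orthogonal complement of the all-one vector, $I-\alpha(I-W)$ has norm $1-\alpha\lambda_-$. Thus, for small $e_k$,
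\[
e_{k+1}\le(1-\alpha\lambda_-)e_k+C(e_k^2+\beta_k)\le(1-\alpha\lambda_-/2)e_k+C\beta_k .
\]
Induction gives $e_k\le e_0+2C\beta_0/(\alpha\lambda_-)$, so $e_k$ stays small. Since $\beta_k/\beta_{k+1}\to1$, the same recursion shows that $e_k/\beta_k$ is bounded. Finally, $\sum_i\nabla_i\varphi=0$, so averaging in \eqref{eq:linear} gives \eqref{eq:mean}.
\end{proof}

\begin{thm}[Convergence of the iterates]\label{thm:drsm}
Let Assumptions~\ref{as:W} and~\ref{as:rule} hold, and let $0<\alpha<1/\lambda_+$. There is $\delta>0$ with the following property. For any stepsizes \eqref{eq:steps} and any $\vx_0\in\calM^n$ with $\max\{e_0,\beta_0,1/\kappa\}\le\delta$, the iterates \eqref{eq:drsm} satisfy
\[
\sum_{k=0}^\infty\|\vx_{k+1}-\vx_k\|<\infty ,
\]
and there is a stationary point $x^*$ of \eqref{eq:problem} such that $x_{i,k}\to x^*$ for every agent $i$.
\end{thm}
\begin{proof}
\textbf{Part 1: finite length.} Let $m_i(\xi)=f_i(x_{i,k}+\xi)$ under (I). Under (S) and (H), let $m_i(\xi)=F_{i,k}(x_{i,k})+\ip{g_{i,k}}{\xi}$. In each case,
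\begin{equation}\label{eq:model}
\beta_k|m_i(\xi)-F_{i,k}(x_{i,k}+\xi)|\le C\delta\|\xi\|^2\qquad\text{for }\|\xi\|\le2\sqrt r .
\end{equation}
The step $\vxi_k$ minimizes $q(\vxi)+\frac12\|\vxi\|^2$ over the product of the tangent spaces, where
\[
q(\vxi)=\alpha\varphi(\vx_k)+\alpha\ip{\nabla\varphi(\vx_k)}{\vxi}+\beta_k\sum_im_i(\xi_i).
\]
The first two estimates in \eqref{eq:geom} give
\begin{align*}
\varphi(\vx_{k+1})&\le\varphi(\vx_k)+\ip{\nabla\varphi(\vx_k)}{\vxi_k}+\tfrac12\lambda_+(1+e_k)\|\vxi_k\|^2,\\
F_{i,k}(x_{i,k+1})&\le F_{i,k}(x_{i,k}+\xi_{i,k})+\tfrac12L\|\xi_{i,k}\|^2 .
\end{align*}
With \eqref{eq:model} and Lemma~\ref{lem:consensus}, we obtain $E_k(\vx_{k+1})\le q(\vxi_k)+(\frac12\alpha\lambda_++C\delta)\|\vxi_k\|^2$. Put $a=(1-\alpha\lambda_+)/4$ and take $\delta$ so small that $C\delta\le a$. Since $\|\vx_{k+1}-\vx_k\|\le\|\vxi_k\|$,
\begin{equation}\label{eq:upper}
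E_k(\vx_{k+1})+a\|\vx_{k+1}-\vx_k\|^2\le q(\vxi_k)+\tfrac12\|\vxi_k\|^2 .
\end{equation}

Given $\vy\in\calM^n$, let $w_i=\calP_{x_{i,k}}(y_i-x_{i,k})$. Then $\|w_i\|\le\|y_i-x_{i,k}\|\le2\sqrt r$. By \eqref{eq:geom}, $\|y_i-x_{i,k}-w_i\|\le\frac12\|y_i-x_{i,k}\|^2$. The convexity of $\varphi$, the Lipschitz bound on $F_{i,k}$ and \eqref{eq:model} therefore give
\[
q(\vxi_k)+\tfrac12\|\vxi_k\|^2\le q(\vw)+\tfrac12\|\vw\|^2\le E_k(\vy)+b\|\vy-\vx_k\|^2 ,
\]
with $b$ independent of $k$ and $\vy$. Combined with \eqref{eq:upper}, this is \eqref{eq:D} with $\eta_k=0$. Theorem~\ref{thm:main} gives finite length. Since $e_k\to0$, all agents have the same limit $x^*\in\calM$.

\textbf{Part 2: stationarity.} The sequence $\{g_{i,k}\}_k$ is bounded, and its cluster points lie in $\partial f_i(x^*)$. Under (S) and (I), this follows from $\xi_{i,k}\to0$ and the closed graph of $\partial f_i$. Under (H), it follows from the closed graph of $\partial h_i$ and the chain rule $\partial f_i(x^*)=Dc_i(x^*)^\top\partial h_i(c_i(x^*))$. Hence the distance from $\bar g_k=\frac1n\sum_i\calP_{x_{i,k}}(g_{i,k})$ to the compact convex set $\calP_{x^*}(\partial f(x^*))$ tends to zero.

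Suppose that this set does not contain $0$. By separation, there is a matrix $u$ with $\ip{u}{\bar g_k}\ge2$ for all large $k$. Then \eqref{eq:mean} gives $\ip{u}{\hat x_{k+1}-\hat x_k}\le-\beta_k$ for all large $k$. Since $\sum_k\beta_k=\infty$, this contradicts the boundedness of $\hat x_k$.
\end{proof}

The condition on $e_0$ holds whenever the agents start from a common point. That point may lie anywhere on $\calM$.

\section{Two Counterexamples}
Theorem~\ref{thm:drsm} excludes explicit subgradients of non-smooth functions, and it requires a regular stepsize schedule. We show that neither restriction can be dropped.

\subsection{Explicit subgradients}
In the first example, the iterates circle the solution set in small triangles. Each triangle shifts them along the solution set by an amount proportional to its area. This is a geometric phase, as in the falling cat problem \citep{montgomery}.

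\begin{thm}\label{thm:rotate}
There is a convex semialgebraic function $f:\R^4\to\R$ whose minimizers over ${\rm St}(4,1)$ form a circle of weak sharp minima, with the following property. Let $f_i=f$ for all $i$, and use \eqref{eq:steps} with any $c_0>0$, any $\gamma\in(0,1/2]$ and any sufficiently large $k_0$. For a nonempty open set of common initial points, every point of the circle is a cluster point of DRSM.
\end{thm}
\begin{proof}
Write $x=(z_1,z_2)\in\mathbb C^2=\R^4$ and $\omega=e^{2\pi{\rm i}/3}$. Define
\[
f(x)=\max_{u\in\{1,\omega,\omega^2\}}{\rm Re}(\bar u\bar z_1z_2)+\tfrac12|z_2|^2+\|x\|^2-1 .
\]
This is a maximum of three convex quadratics. On the sphere, $f\ge\frac12|z_2|(|z_1|+|z_2|)\ge\frac12|z_2|$. Thus $f$ vanishes on the circle $\{z_2=0\}$ and grows at least linearly with the distance from it.

As long as the maximizing $u$ is unique, the agents stay equal and the consensus term vanishes. The Riemannian gradient is then $(\bar uz_2,\,uz_1+z_2)-2f(x)x$. Put $w=z_2/z_1$ and $\tilde\beta=\beta/(1+2\beta f(x))$. A step of size $\beta$, followed by normalization, gives
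\begin{equation}\label{eq:hopf}
w^+=\frac{(1-\tilde\beta)w-\tilde\beta u}{1-\tilde\beta\bar uw},\qquad\arg z_1^+-\arg z_1=\arg(1-\tilde\beta\bar uw).
\end{equation}
Let
\[
p_k=\frac{\bar\omega^kw_k}{\beta_k},\qquad p_k^*=\frac1{1-\beta_k-\omega},\qquad p^*=\frac1{1-\omega}=\frac12+\frac{\rm i}{2\sqrt3}.
\]
We claim that the open condition $|p_0-p_0^*|<1/10$ implies $|p_k-p_k^*|<1/10$ for all $k$. The constants below do not depend on $k$ or on large $k_0$.

Suppose that the bound holds at step $k$. For large $k_0$, it gives $|p_k-p^*|\le1/5$. Hence $|\arg p_k|<\pi/3$ and ${\rm Im}\,p_k\in[1/12,1/2]$. The first property shows that $u=\omega^k$ is the unique maximizer. Also $f(x_k)=\calO(\beta_k)$, so $\tilde\beta_k=\beta_k(1+\calO(\beta_k^2))$. Since $\gamma\le1/2$, we have $\beta_k/\beta_{k+1}=1+\calO(\beta_k^2)$. The first formula in \eqref{eq:hopf} becomes\[
p_{k+1}=\bar\omega\big((1-\beta_k)p_k-1\big)+\calO(\beta_k^2).
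\]
The affine map on the right fixes $p_k^*$, and $p_{k+1}^*-p_k^*=\calO(\beta_k^2)$. Therefore
\[
|p_{k+1}-p_{k+1}^*|\le(1-\beta_k)|p_k-p_k^*|+C\beta_k^2<1/10
\]
once $C\beta_0\le1/10$. This proves the claim.

In particular, $w_k\to0$, so the iterates approach the circle. By \eqref{eq:hopf}, the phase of $z_1$ changes at step $k$ by $-\beta_k^2\,{\rm Im}\,p_k+\calO(\beta_k^4)$. These increments tend to zero, and their sum is $-\infty$ because $\sum_k\beta_k^2=\infty$. Hence every point of the circle is a cluster point.
\end{proof}

On the same instance, with the same stepsizes, rules (I) and (H) converge by Theorem~\ref{thm:drsm}.

\subsection{Irregular stepsizes}
\citet{wang} work with non-increasing positive stepsizes such that
\begin{equation}\label{eq:general}
\beta_k\to0,\qquad\sum_k\beta_k=\infty,\qquad\beta_{k+1}/\beta_k\to1 .
\end{equation}
In the second example, lowering $\beta_k$ slides a narrow ridge of the penalized objective underneath the iterates. They then descend all the way around the sphere to the foot of the ridge, and the process repeats.

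\begin{thm}\label{thm:ratchet}
Let $n=2$, $W_{ij}=1/2$, $\alpha=1/2$ and $\calM={\rm St}(3,1)$. There are tame $C^2$ functions $f_1,f_2$ with Lipschitz gradients, and non-increasing stepsizes satisfying \eqref{eq:general}, for which DRSM does not converge. Both $e_0$ and $\beta_0$ can be arbitrarily small.
\end{thm}
\begin{proof}
Let $y$ be the third coordinate in $\R^3$ and let $\theta$ be the longitude. Near the equator, set $u=0$ for $y\le0$ and
\[
u=\frac{y^8\sin(\theta-3y)}{1-\cos y\,\cos(\theta-3y)}\qquad\text{for }y>0 .
\]
The denominator is at least $y^2/3$. The derivatives of $u$ of order $j\le2$ are therefore $\calO(y^{6-2j})$, and $u$ is $C^2$. Extend $u$ to $\R^3$ with a compactly supported semialgebraic $C^2$ cutoff that equals one near the equator. The extension is tame. For small $y>0$,
\begin{equation}\label{eq:sign}
\partial_\theta u=\frac{y^8(\cos(\theta-3y)-\cos y)}{(1-\cos y\,\cos(\theta-3y))^2}<0\qquad\text{if }4y<\theta<2\pi+2y .
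\end{equation}
Let $f_1=u-y/2$, and let $f_2$ be its reflection in the plane $y=0$.

Start the agents at mirror images, so that they remain mirror images. With $\mathbf e=(0,0,1)^\top$, the step of the first agent is
\[
\xi_k=-\tfrac12(y_k-\beta_k)\calP_{x_k}(\mathbf e)-\beta_k\calP_{x_k}(\nabla u).
\]
Take $y_0=\beta_0$ small, and keep $\beta_{k+1}/\beta_k\in[0.99,1]$. Whenever $|y_k-\beta_k|\le\beta_k/10$, we have $y_{k+1}=(y_k+\beta_k)/2+\calO(\beta_k^3)$. By induction, $|y_k-\beta_k|\le\beta_k/10$ for all $k$. The vector $\calP_{x_k}(\mathbf e)$ has no eastward component. Thus $\theta_{k+1}-\theta_k$ is $\calO(\beta_k^5)$ and has the sign of $-\partial_\theta u$.

We build the schedule in stages. A stage begins with a stepsize $\beta$ and a longitude $\theta\in[5\beta,\pi]$, taken modulo $2\pi$. Hold the stepsize constant until $\theta$ first exceeds $2\pi+\beta$. This takes finitely many steps: by \eqref{eq:sign} and compactness, the increments have a positive lower bound for $\theta\in[5\beta,2\pi+\beta]$ and $y\in[0.9\beta,1.1\beta]$. At that time, $\theta-2\pi\in[\beta,2\beta]$.

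Next, reduce the stepsize geometrically to $\beta'=\beta/10$ over $\lceil1/\beta\rceil$ steps. The longitude changes by $\calO(\beta^4)$, so afterwards $\theta-2\pi\in[\beta/2,3\beta]\subset[5\beta',\pi]$. The next stage can now begin.

Each stage contributes at least $1/10$ to $\sum_k\beta_k$. The ratios of consecutive stepsizes tend to one, and they exceed $0.99$ when $\beta_0$ is small. Hence \eqref{eq:general} holds, while the iterates travel around the equator infinitely often.
\end{proof}

\section{Concluding Remarks}
We showed that the finite-length theorem of {\L}ojasiewicz survives arbitrary tame dependence on time. This gives convergence of the iterates of decentralized methods over the Stiefel manifold for all non-summable polynomially diminishing stepsizes, provided that non-smooth terms are treated implicitly or smoothed. Our argument gives no convergence rate. It does not cover explicit subgradients of non-smooth functions for $\gamma>1/2$, where Theorem~\ref{thm:rotate} no longer applies. It would also be interesting to know whether Theorem~\ref{thm:main} holds in o-minimal structures containing the exponential function, where Lemma~\ref{lem:diag} needs a substitute.

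\end{document}
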